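# The Price of Noisy Predictions in Online Energy Generation Scheduling for Microgrids

Claude

*Autonomous unpublished manuscript*

## Abstract

A microgrid operator relies on forecasts when choosing between a local generator and the grid. Menati, Chau and Chen showed that a window of $w$ exact predictions gives competitive ratio $1+O(1/w)$, and their simulations suggest tolerance to normal and hyperbolic errors. We determine how much of this guarantee survives such errors when they are independent and have a known law. Let $n$ be the startup cost divided by the running cost per slot, and suppose that demand is bounded but can exceed the generator's capacity.

Consider one generator, a flat tariff, heat demand in the co-generation ratio, and $w\ge n\log^2 n$. As $n\to\infty$, the optimal ratio is $1+(C_1+o(1))\log\log n/\log n$ for a fixed normal law and $1+(C_2+o(1))/\log n$ for a fixed hyperbolic law. Both constants are explicit multiples of Bernstein's constant. The lower bounds hold for randomized algorithms with unlimited windows, and a new algorithm attains them. For general bounded inputs and a fixed fleet with unequal capacities, we determine the optimal ratio minus one up to constant factors, for every $w$ and all large $n$.

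## 1 Introduction

Whether starting a generator pays off depends on demand that has not yet arrived. Competitive analysis measures the cost of this ignorance against a scheduler that knows the future. For microgrids, Lu et al. [1] gave the 3-competitive algorithm CHASE and its look-ahead version CHASElk. Menati, Chau and Chen [2] improved the latter with CHASEpp, which tests the *cumulative differential cost* over the prediction window. Both ratios tend to 1 as the window grows.

These guarantees assume exact predictions. In [2], normal and hyperbolic errors are added to the forecasts in simulation, and the approach is said to extend to noisy information. One might expect a strong theorem here. A start is repaid over roughly $n$ slots, so independent errors should change its estimated benefit by a fraction of order $n^{-1/2}$.

We show that this fails for every algorithm once demand can exceed capacity. The generator's saving has a kink at its capacity, and errors near a kink average out only logarithmically. Our contributions, all for independent errors of known law and large $n$, are as follows.

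1. **Optimal ratios with exact constants.** For one generator, long windows and the one-dimensional inputs used in the worst-case examples of [2], we find the leading term of the optimal ratio under both error laws (Theorem 2). No window length overcomes the lower bound.
2. **An algorithm that attains them.** Our algorithm de-biases the forecasts, plans with them, and delays each start until some demand has materialized (Theorem 1). By contrast, CHASElk and CHASEpp run on raw forecasts stay bounded away from ratio 1 (Proposition 1).
3. **All windows and several generators.** For general bounded inputs and unequal capacities, we determine the optimal excess over 1 up to constant factors (Theorem 3). Even if normal forecasts are reissued with fresh errors in every slot, the excess ultimately decays as $w^{-1/2}$ rather than $w^{-1}$ (Corollary 1).

## 2 Related Work

Table 1 compares the closest results. Hajiesmaili et al. [3] study randomization and interval forecasts for the same problem. Chen et al. [4] analyze noisy predictions for convex tracking with switching costs, where the input is a random perturbation of the forecast. Here, as in the experiments of [2], the forecast is a random perturbation of the input. Untrusted predictions without a noise model are studied in [5].

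| Reference | Forecasts | Upper bound | Lower bound |
|---|---|---|---|
| Lu et al. [1] | exact | $1+O(n/w)$ | for $w=0$ |
| Menati et al. [2] | exact; noisy in simulation | $1+O(n/w)$, better constant | deterministic; tends to 1 with $w$ |
| This work | normal or hyperbolic errors | Theorems 2 and 3 | randomized; matching for large $n$ |

*Table 1: Guarantees for generation scheduling with a prediction window.*

Our statistical tools come from Lepski, Nemirovski and Spokoiny [6] and from Cai and Low [7]. Cai and Low used moment matching and unbiased polynomial estimators to estimate the $\ell_1$ norm of a normal mean. They obtained the rate $\log\log n/\log n$, with Bernstein's constant, for bounded means, and $1/\sqrt{\log n}$ for unbounded means. We show that these rates govern a competitive ratio. This requires handling an algorithm that sees the true past, long inputs whose optimal cost is tiny, and the constant relating estimation error to scheduling loss. We treat hyperbolic errors by a conformal map.

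We also borrow shifted planning frames from averaging fixed horizon control [8], the level-set view of total-variation regularization [9], and Fourier deconvolution [10].

## 3 Energy Generation Scheduling with Noisy Predictions

### 3.1 System Model

**Generation.** We use the fast-responding generator of [1, 2]. It has capacity $L$, startup cost $\beta$, running cost $c_m>0$, marginal cost $c_o$ and heat recovery efficiency $\eta$. External heat costs $c_g$ per unit.

**Demand.** The input $\sigma(t)=(a(t),h(t),p(t))$ consists of net electricity demand, heat demand and grid price. It lies in $[0,M]\times[0,\eta M]\times[p_{\min},p_{\max}]$, and all prices are nonnegative. A slot costs $\psi(\sigma)=pa+c_gh$ with the generator off. With it on, the slot costs $\psi(\sigma)+c_m-x(\sigma)$, where the *saving* is

$$x(\sigma)=\max_{0\le u\le\min\{a,L\}}\big\{(p-c_o)u+c_g\min\{h,\eta u\}\big\}.\tag{1}$$

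Put

$$P=p_{\max}+\eta c_g,\qquad \kappa=1-c_o/P,\qquad \bar\delta=\kappa PL-c_m,\qquad n=\beta/c_m .$$

We assume $M>L$, $n\ge1$ and $\bar\delta>0$. If $\bar\delta\le0$, the generator is never useful.

**Forecasts.** In the *scalar model*, $h=\eta a$ and $p=p_{\max}$. Then $x=\kappa Pf(a)$ with $f(a)=\min\{a,L\}$, and the forecast is $a(t)+\xi(t)$. The case $\eta=0$ is an electricity-only system with a flat tariff.

In the *general model* the input is arbitrary. Each coordinate, rescaled to range over $[0,M]$, receives its own error.

In both models the errors are i.i.d. with a known law and are drawn once per slot. We write $\hat\sigma(t)$ for the forecast. The law is either normal with standard deviation $s>0$, or hyperbolic with density

$$\varphi(y)\propto\exp\big(-\tau\sqrt{d^2+y^2}+\tau'y\big),\qquad d>0,\quad |\tau'|<\tau .$$

A known shift of the errors is immaterial.

### 3.2 Problem Formulation

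The input is fixed in advance. At time $t$ the algorithm knows the horizon $T$, the true inputs through $t$, and the forecasts through $t+w$. It chooses $y_t\in\{0,1\}$, with $y_0=0$.

An algorithm has ratio at most $c$ if its expected cost is at most $c\cdot\mathrm{OPT}$ on every input. The expectation is over the errors and its own coins. Let $\mathsf{CR}^*$ be the infimum of the achievable ratios.

We let $\beta$, and hence $n$, grow while the other system parameters stay fixed. This is equivalent to shrinking the slot length, the limit used for the lower bound of [2]. Implied constants may depend on the fixed parameters, but never on $n$, $w$ or $T$.

## 4 Preliminaries on Offline and Online Solutions

Write $x_t=x(\sigma(t))$, $X=\sum_tx_t$, and $z(I)=\sum_{t\in I}z_t$. The differential cost of [2] is $\delta_t=x_t-c_m$. Define the fixed cost, gain, optimal gain and regret by

$$F(y)=\sum_t\big(c_my_t+\beta(y_t-y_{t-1})^+\big),\qquad G_z(y)=\langle z,y\rangle-F(y),$$

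$$\Phi(z)=\max_yG_z(y),\qquad \mathrm{Reg}_z(y)=\Phi(z)-G_z(y).$$

A schedule $y$ costs $\mathrm{OPT}+\mathrm{Reg}_x(y)$. For an interval $I$ we put $F(I)=\beta+c_m|I|$ and $G_z(I)=z(I)-F(I)$. Both extend additively to families of disjoint intervals.

In (1), the quantity $pu+c_g\min\{h,\eta u\}$ is at most $\min\{Pu,\psi(\sigma)\}$. Also, every schedule pays at least $\min\{x_t,c_m\}$ in slot $t$. Hence

$$0\le x_t\le\kappa\min\{PL,\psi(\sigma(t))\},\qquad X=O(\mathrm{OPT}).\tag{2}$$

CHASElk and CHASEpp make their first start only after seeing an interval of past and predicted slots whose differential cost is at least $\beta$. This makes them sensitive to bias.

**Proposition 1.** *Fix a normal or hyperbolic law in the scalar model. Run CHASElk or CHASEpp on the forecasts clipped to $[0,M]$. There is $c>0$ such that the ratio is at least $1+c$ for all large $n$ and every $w$.*

*Proof.* Take $a(t)\equiv L$. The predicted differential costs are i.i.d. and bounded, with mean below $\bar\delta$. Let $\delta'$ be the positive part of this mean, and let $T=\lceil2\beta/(\bar\delta+\delta')\rceil$.

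By Kolmogorov's inequality, with probability $1-o(1)$ every interval sum seen by time $T/3$ is at most $T(\bar\delta+2\delta')/3+o(n)<\beta$. The generator then stays off until $T/3$. The regret is at least $\min\{T\bar\delta-\beta,T\bar\delta/3\}-O(1)=\Omega(n)$, while $\mathrm{OPT}=O(n)$. ∎

## 5 A Noise-Aware Online Algorithm

### 5.1 Intuitions

- A start depends on a sum over many slots. We can therefore accept a large variance per slot in exchange for a small bias.
- The remaining bias matters for nearly break-even starts. One random scaling of all estimates hedges these decisions.
- During a long idle period, noise will eventually suggest a start while the optimum pays nothing. Each start must therefore be backed by observed demand.

**Definition 1.** A function $g$ of one slot's forecast is *$(\rho,\gamma)$-accurate* if, for every true input $\sigma$,

$$|\mathbb Eg(\hat\sigma)-x(\sigma)|\le\rho\,x(\sigma)+\gamma c_m,\qquad \|g(\hat\sigma)-\mathbb Eg(\hat\sigma)\|_4\le\gamma c_m\sqrt n .$$

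Here $\|Y\|_4=(\mathbb E|Y|^4)^{1/4}$.

### 5.2 Algorithm Description

**Algorithm DPG$(g,\rho,\gamma)$: de-bias, plan, guard.**

1. Put $\rho'=\rho/(1-\rho)$. Draw $\theta$ uniformly from $[-\rho',\rho']$, and let $\hat z_t=(1+\theta)g(\hat\sigma(t))$.
2. Divide time into frames of $w+1$ slots, with a uniformly random offset.
3. At the start of each frame, choose disjoint intervals inside it that maximize $\sum_IG_{\hat z}(I)$.
4. In each chosen interval $[i,j]$, run the generator from the first $t\in[i,j]$ with $x([i,t])\ge\gamma F([i,t])$ through slot $j$. Keep it off at all other times.

Step 3 is a two-state dynamic program. Step 4 uses only observed inputs.

## 6 Performance Analysis

### 6.1 Competitive Ratio

**Theorem 1.** *Let $g$ be $(\rho,\gamma)$-accurate, with $0\le\rho\le1/3$ and $0<\gamma\le1/8$. Put $\varepsilon=\gamma+n/(w+1)$. In either model, DPG has ratio at most*

$$1+\frac{\kappa\rho}{2}+O\big(\rho^2+\varepsilon+\sqrt{\rho\varepsilon}\big).$$

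*Sketch of Proof.* A maximal inequality bounds what the planner can gain from noise in each block of $n$ slots. The guard lets us charge only blocks that contain real demand. The scaling limits the expected loss from bias to about $\rho x_t/2$ in each ambiguous slot. Appendix A gives the full proof. ∎

Theorem 1 does not use $M>L$. If $M\le L$ in the scalar model, then $x$ is linear in $a$ and has an unbiased estimator. The ratio is then $1+O(n^{-1/2}+n/(w+1))$. The slower rates below are thus caused by the capacity limit.

### 6.2 The Optimal Estimator

Let $B=0.28016\ldots$ be Bernstein's constant. It is the limit of $k$ times the best uniform error in approximating $|u|$ on $[-1,1]$ by polynomials of degree $k$. Define

$$S(z)=\sinh\frac{\pi z}{2d}\,\sinh\frac{\pi(M-z)}{2d},\qquad \Lambda=\int_{-\infty}^0\sqrt{\frac{S(L)}{|S(u)|}}\;du .$$

**Theorem 2.** *In the scalar model with one generator, fix the error law and let $n\to\infty$ with $w\ge n\log^2n$. For normal errors,*

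$$\mathsf{CR}^*=1+(1+o(1))\,\frac{\kappa B}{4}\sqrt{\frac ML-1}\;\frac{\log\log n}{\log n}.$$

*For hyperbolic errors,*

$$\mathsf{CR}^*=1+(1+o(1))\,\frac{\kappa B\Lambda}{2L\log n}.$$

*DPG attains both values, and both lower bounds hold for every $w$.*

*Sketch of Proof.* After a change of variable, polynomials in the demand can be estimated accurately up to a critical degree. Beyond that degree, matching moments make forecasts indistinguishable. The best polynomial approximation to $f$ supplies an estimator for Theorem 1, and its dual supplies an adversary for Theorem 4. Appendix B gives the full proof. ∎

## 7 Multiple Generator Scenario

As in [2], consider a fixed fleet with capacities $L=L_1\ge\dots\ge L_N$ and common cost and heat recovery parameters. We still assume $M>L$.

**Theorem 3.** *In either model, for all sufficiently large $n$ and every $w\ge0$,*

$$\mathsf{CR}^*-1=\Theta\Big(\frac n{n+w}+r_n\Big),$$

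*where*

- (a) *$r_n=\log\log n/\log n$ for a fixed normal law;*
- (b) *$r_n=1/\log n$ for a fixed hyperbolic law;*
- (c) *$r_n=s/(L\sqrt{\log n})$ for normal errors with $s\sqrt{\log n}\le\min\{L,M-L\}$.*

*In (c), the constants and the threshold on $n$ do not depend on $s$.*

Part (c) says that the loss from small errors is linear in their size. Averaging over $n$ slots gains only a factor $\sqrt{\log n}$.

**Corollary 1.** *Suppose instead that each slot is forecast at each of the $w\ge1$ preceding times, including times before slot 1. Let all errors be independent $N(0,s^2)$, with $s$ fixed. For all sufficiently large $n$,*

$$\mathsf{CR}^*-1=\Theta\Big(\frac n{n+w}+\frac{s}{L\sqrt{w\log n}}\Big).$$

Both statements are proved in Appendix C.

## 8 Lower Bound of the Competitive Ratio

**Theorem 4.** *Let $n\to\infty$ along a sequence. The error law and two probability measures $\mu_0,\mu_1$ on $[0,M]$ may depend on $n$. Let $\nu_i$ be the law of $a+\xi$ for $a\sim\mu_i$, and let $2\Gamma=\int f\,d(\mu_1-\mu_0)>0$. Suppose that*

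1. *both $\mu_i$ converge weakly to the point mass at $L$;*
2. *$n\,\chi^2(\nu_1\|\nu_0)\to0$;*
3. *$\mathrm{Var}_{\mu_i}f=o(n\Gamma^2)$ for both $i$.*

*Then, for one generator in either model and every $w$,*

$$\mathsf{CR}^*\ge1+(1-o(1))\frac{\kappa\Gamma}{2L}.$$

*Sketch of Proof.* The adversary offers one episode that is barely profitable under $\mu_1$ and barely unprofitable under $\mu_0$. The true demands may reveal the measure at once. The episode therefore opens with a deterministic lead-in whose value covers the whole profit. The algorithm must commit during the lead-in, using forecasts alone. Appendix D gives the full proof. ∎

## 9 Conclusion and Future Work

With exact predictions, a longer window drives the competitive ratio to 1. With independent normal or hyperbolic errors drawn once per slot, a capacity limit creates a floor. We have determined its order in general and its leading constant in the scalar model.

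The results are asymptotic in $n$. They give no numerical estimate for the hourly experiments of [2], where $n\approx13$. Exact constants for general inputs or short windows remain open, as do matching algorithms for correlated errors or an unknown error law.

## A Proof of Theorem 1

Fix an input. Let $\bar x_t$ be the point of $[(1-\rho)x_t,(1+\rho)x_t]$ nearest to $\mathbb Eg(\hat\sigma(t))$. Then $|x_t-\bar x_t|\le\rho'\bar x_t$.

In A.1 and A.2 we condition on $\theta$. Put $z=(1+\theta)\bar x$ and $\zeta_t=\hat z_t-\mathbb E\hat z_t$. The $\zeta_t$ are independent, and

$$0\le z_t\le2x_t,\qquad|\mathbb E\hat z_t-z_t|\le2\gamma c_m,\qquad\|\zeta_t\|_4\le2\gamma c_m\sqrt n.\tag{3}$$

Partition time into *blocks* of $\lceil n\rceil$ slots. An interval $I$ meets at most $2+|I|/n\le2F(I)/\beta$ blocks.

### A.1 A Maximal Inequality

**Lemma 1.** *For a block $K$ and $\lambda>0$, let $U(K,\lambda)$ be the maximum of $\sum_I(\zeta(I)-\lambda F(I))$ over possibly empty families of disjoint intervals that each meet $K$. Then $\mathbb EU(K,\lambda)=O(\gamma^4\beta/\lambda^3)$.*

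*Proof.* An interval with $2^i\le|I|<2^{i+1}$ lies in a stretch of $2^{i+2}$ slots that starts at a multiple of $2^{i+1}$. Each stretch contains at most four disjoint intervals of this size, and $O(1+n/2^i)$ stretches meet $K$.

Let $Y$ be the largest $|\zeta(I)|$ within one stretch. By independence, (3) and Doob's inequality, $\mathbb EY^4=O(4^i\gamma^4c_m^4n^2)$. Use $(Y-u)^+\le Y^4/u^3$ with $u=\lambda c_m(n+2^i)$, and sum over all stretches:

$$\mathbb EU(K,\lambda)=O\Big(\frac{\gamma^4c_mn^2}{\lambda^3}\sum_{i\ge0}\frac{2^i}{(n+2^i)^2}\Big).$$

The last sum is $O(1/n)$. ∎

### A.2 Regret for the Scaled Savings

**Lemma 2.** *The schedule $y$ of DPG satisfies $\mathbb E\,\mathrm{Reg}_z(y)=O(\varepsilon X)$.*

*Proof.* Let $y^*$ be optimal for $z$. Its gain is nonnegative, so $F(y^*)\le2X$. Cut its runs at the frame boundaries to obtain a family $\mathcal O$. The expected number of cuts is at most $2X/(c_m(w+1))$, and each costs $\beta$. Since $\mathcal O$ is independent of the errors, (3) gives

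$$\mathbb EG_{\hat z}(\mathcal O)\ge\Phi(z)-O(\varepsilon X).\tag{4}$$

Mark a block $K$ if it meets a run of $y^*$ or if $x(K)\ge\beta/8$. At most $12X/\beta$ blocks are marked. Let $\mathcal P_1$ consist of the planned intervals that meet a marked block, and let $\mathcal P_2$ consist of the others. Every planned interval has $\hat z(I)\ge F(I)$.

**Intervals in $\mathcal P_1$.** The family $\mathcal O\cup\mathcal P_2$ is a feasible plan, so

$$G_{\hat z}(\mathcal P_1)\ge G_{\hat z}(\mathcal O).\tag{5}$$

Let $U$ be the sum of $U(K,\gamma)$ over marked blocks. Lemma 1 gives $\mathbb EU=O(\gamma X)$. By (3),

$$0\le G_{\hat z}(\mathcal P_1)\le G_z(\mathcal P_1)+3\gamma F(\mathcal P_1)+U.\tag{6}$$

Thus $(1-3\gamma)F(\mathcal P_1)\le2X+U$, and so $\mathbb EF(\mathcal P_1)=O(X)$.

The part of $I$ skipped by the guard has saving less than $\gamma F(I)$. Skipping it lowers the $z$-gain by at most $2\gamma F(I)$. By (4)–(6), the executed parts of $\mathcal P_1$ have expected $z$-gain at least $\Phi(z)-O(\varepsilon X)$.

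**Intervals in $\mathcal P_2$.** Such an interval meets only unmarked blocks, so $x(I)\le F(I)/4$ and $z(I)\le F(I)/2$. Its total bias is at most $F(I)/4$. Since $\hat z(I)\ge F(I)$, we get $\zeta(I)\ge F(I)/4$, that is,

$$F(I)\le8\big(\zeta(I)-F(I)/8\big).$$

The interval loses at most $F(I)$, and it loses nothing unless the guard opens.

If the guard opens, some prefix $J$ of $I$ has $x(J)\ge\gamma F(J)$. Then $I$ meets a block with $x(K)\ge\gamma\beta/2$. There are at most $2X/(\gamma\beta)$ such blocks. Summing $8\,\mathbb EU(K,1/8)$ over them bounds the expected loss by $O(\gamma^3X)$.

Finally, merging adjacent executed intervals only saves startup costs. ∎

### A.3 Removing the Relative Bias

If $\rho=0$, then $z=x$, and Lemma 2 and (2) finish the proof. Assume $\rho>0$. Extend $F$ to $[0,1]^T$ by the same formula. Let $v$ maximize

$$G_{\bar x}(v)+\rho'\sum_t\bar x_tv_t(1-v_t)$$

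on this cube. Put $\theta_t=\rho'(1-2v_t)$ and $z^\circ_t=(1+\theta_t)\bar x_t$.

Since $F$ is convex, first-order optimality shows that $v$ maximizes $G_{z^\circ}$ on the cube. Moreover,

$$G_{z^\circ}(v)=\int_0^1G_{z^\circ}(\mathbf 1[v>u])\,du .$$

Each level set with $0\le u<1$ occurs for an interval of values $u$, so each is optimal for $z^\circ$. This includes $\mathbf 1[v=1]$ and, almost surely, the schedule $y^\theta_t=\mathbf 1[\theta>\theta_t]$.

For every vector $z'$ we have $\Phi(z')\le\Phi(z^\circ)+\sum_t(z'_t-z_t^\circ)^+$. Therefore

$$\mathrm{Reg}_{z'}(y)\le\mathrm{Reg}_{z^\circ}(y)+\sum_t|z'_t-z^\circ_t|\;\mathbf 1\big[y_t\ne\mathbf 1[z'_t>z_t^\circ]\big].\tag{7}$$

For $z'=(1+\theta)\bar x$, the schedule $y^\theta$ attains the bound on $\Phi(z')$, so (7) is an equality.

Let $r=\mathbb E\,\mathrm{Reg}_{(1+\theta)\bar x}(y)$, which is $O(\varepsilon X)$ by Lemma 2. Let $m_t=\Pr(y_t\ne y_t^\theta)$. Since $\Pr(|\theta-\theta_t|\le u)\le u/\rho'$, the integral of $|\theta-\theta_t|$ over an event of probability $m_t$ is at least $\rho'm_t^2/2$. The equality in (7) now gives

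$$\mathbb E\,\mathrm{Reg}_{z^\circ}(y)\le r,\qquad\sum_t\bar x_tm_t^2\le2r/\rho'.$$

Next apply (7) with $z'=x$. There are two cases.

- If $x_t>z_t^\circ$, then $|x_t-z_t^\circ|\le2\rho'v_t\bar x_t$ and $\Pr(y^\theta_t=0)=1-v_t$.
- Otherwise, $|x_t-z_t^\circ|\le2\rho'(1-v_t)\bar x_t$ and $\Pr(y_t^\theta=1)=v_t$.

Using Cauchy–Schwarz for the terms in $m_t$, we obtain

$$\begin{aligned}\mathbb E\,\mathrm{Reg}_x(y)&\le r+2\rho'\sum_t\bar x_t\big(v_t(1-v_t)+m_t\big)\\&\le r+\frac{\rho'(1+\rho)}2\sum_{v_t<1}x_t+O\big(\sqrt{\rho rX}\big).\end{aligned}$$

The schedule $\mathbf 1[v=1]$ is optimal for $z^\circ$. Its true cost is therefore at most $\mathrm{OPT}+\|x-z^\circ\|_1=\mathrm{OPT}+O(\rho X)$. By (2), that cost is at least $\kappa^{-1}\sum_{v_t<1}x_t$. Substituting these bounds and using $X=O(\mathrm{OPT})$ proves the theorem. ∎

## B Proof of Theorem 2

Let $E_k(\phi)$ be the uniform distance on $[-1,1]$ from $\phi$ to the polynomials of degree at most $k$. Let $\mathcal E_R$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $R$. We use the following classical facts [11, 12].

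- **(F1)** For $|u_0|<1$, $kE_k(|u-u_0|)\to B\sqrt{1-u_0^2}$.
- **(F2)** If $\phi'$ is Lipschitz, then $E_k(\phi)=O(k^{-2})$. A Lipschitz function on a cube is within $O(1/k)$ of a polynomial of degree $k$ in each variable.
- **(F3)** A polynomial of degree $k$ bounded by 1 on $[-1,1]$ is bounded by $R^k$ on $\mathcal E_R$, and hence by $(1+2|u|)^k$ at any complex $u$.
- **(F4)** If $\phi$ is analytic and bounded by 1 on $\mathcal E_R$, then $E_k(\phi)\le2R^{-k}/(R-1)$.

### B.1 Localizing the Approximation

**Lemma 3.** *Let $\phi(u)=-c|u-u_0|+\phi_0(u)$, where $c>0$, $|u_0|<1$ and $\phi_0'$ is Lipschitz. Put $E_k=E_k(\phi)$ and $b_k(u)=(1-(u-u_0)^2/4)^{\lfloor\sqrt k\rfloor}$. Then:*

1. *$E_k\sim cB\sqrt{1-u_0^2}/k$.*
2. *Some polynomial $q_k$ of degree at most $k$ satisfies $|\phi-q_k|\le E_kb_k+o(1/k)$ uniformly on $[-1,1]$.*
3. *There are probability measures $\mu_0,\mu_1$ on $[-1,1]$ with equal moments through order $k$ and $\int\phi\,d(\mu_1-\mu_0)=2E_k$. Both converge weakly to the point mass at $u_0$.*

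*Proof.* Part 1 follows from (F1) and (F2).

For part 2, put $j=\lfloor\sqrt k\rfloor$ and let $q^*$ be a best approximation of degree $k-2j$. The function $(u-u_0)\phi$ has a Lipschitz derivative, so it is within $O(k^{-2})$ of a polynomial $Q$ of degree $k-2j$. The polynomial $J=(Q-Q(u_0))/(u-u_0)$ then satisfies $|u-u_0||\phi-J|=O(k^{-2})$.

Take $q_k=b_kq^*+(1-b_k)J$. Since $0\le1-b_k\le\min\{1,j(u-u_0)^2\}\le\sqrt j\,|u-u_0|$,

$$|\phi-q_k|\le b_kE_{k-2j}+O(\sqrt j/k^2)=b_kE_k+o(1/k).$$

For part 3, Hahn–Banach gives a signed measure of total variation 2 that annihilates polynomials of degree at most $k$ and integrates $\phi$ to $2E_k$. Its positive and negative parts $\mu_1,\mu_0$ each have mass 1. By part 2,

$$2E_k\le E_k\int b_k\,d(\mu_0+\mu_1)+o(1/k).$$

Thus $\int b_k\,d\mu_i\to1$, whereas $b_k\to0$ uniformly away from $u_0$. ∎

Let $\Psi:[0,M]\to[-1,1]$ be a smooth bijection with $\Psi'>0$. Let $\omega:[0,M]\to(0,1]$ be smooth with $\omega(L)=1$. Lemma 3 applies to $\phi=(f/\omega)\circ\Psi^{-1}$ with $c=1/(2\Psi'(L))$. Hence

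$$E_k\sim\frac{BA}{2k},\qquad A=\frac{\sqrt{1-\Psi(L)^2}}{\Psi'(L)}.$$

We use this in two ways, always with $k\to\infty$ and $k=O(\log n)$.

**Upper bound.** Put $Q=\omega\cdot(q_k\circ\Psi)$. Uniformly on $[0,M]$ we have $b_k\circ\Psi\le f/L+o(1)$, so

$$|f-Q|\le(E_k/L)f+o(1/k).$$

Suppose $Q(a)$ has an unbiased estimator $g$ with $\|g\|_4\le n^{1/2-\Omega(1)}$, uniformly in $a$. Then $\kappa Pg$ is $(E_k/L,o(1/k))$-accurate. Also $n/(w+1)=o(1/k)$. Theorem 1 gives the upper bound

$$1+(1+o(1))\frac{\kappa BA}{4Lk}.\tag{8}$$

**Lower bound.** Take $\omega=1$ and pull the measures of Lemma 3 back to $[0,M]$. They satisfy conditions 1 and 3 of Theorem 4, with $\Gamma=E_k$. If they also satisfy condition 2, then (8) is a lower bound.

It remains to find the critical $k$ for each law. Fix a small $\iota>0$.

### B.2 Normal Errors

This calculation follows [7]. Take $\Psi(a)=2a/M-1$ and $\omega=1$, so that $A=\sqrt{L(M-L)}$.

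**Estimator.** Let $Z,Z'$ be independent standard normals, and put $g(y)=\mathbb EQ(y+isZ)$. Rotation invariance of $Z'+iZ$ gives $\mathbb Eg(a+sZ')=Q(a)$. By (F3) and the normal moment bounds, $\|g\|_4\le C^kk^{k/2}$. For $k=\lfloor(1-\iota)\log n/\log\log n\rfloor$, this is $n^{(1-\iota)/2+o(1)}$.

**Indistinguishability.** Suppose two measures on an interval of length $D$ have equal moments through order $k$. Translate them so that $\mu_0$ has mean zero, and let $\varphi$ be the $N(0,s^2)$ density. In terms of the Hermite polynomials $\mathrm{He}_j$,

$$\frac{\nu_i(y)}{\varphi(y)}=\int e^{ay/s^2-a^2/(2s^2)}\,d\mu_i=\sum_j\frac{\mathrm{He}_j(y/s)}{j!\,s^j}\int a^j\,d\mu_i .$$

Jensen's inequality gives $\nu_0/\varphi\ge e^{-D^2/(2s^2)}$. Orthogonality then yields

$$\chi^2(\nu_1\|\nu_0)\le4e^{D^2/(2s^2)}\sum_{j>k}\frac{(D/s)^{2j}}{j!}.\tag{9}$$

For $D=M$ and $k=\lceil(1+\iota)\log n/\log\log n\rceil$, this is $n^{-1-\iota+o(1)}$. Substituting both values of $k$ in (8) and letting $\iota\to0$ proves the normal case.

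### B.3 Hyperbolic Errors

**A conformal map.** Put $W(z)=\int_0^zS^{-1/2}$, $V=W(M)$ and $H=\int_{-\infty}^0|S|^{-1/2}$. Under the substitution $v=e^{\pi z/d}$, the differential $dW$ is a constant multiple of

$$\frac{dv}{\sqrt{v(v-1)(e^{\pi M/d}-v)}}.$$

By the Schwarz–Christoffel formula, $W$ maps $\{0<\operatorname{Im}z<d\}$ onto the rectangle $(0,V)\times(0,H)$. The real axis goes to the bottom and the two vertical sides.

Put $\Psi=-\cos(\pi W/V)$. By reflection, $\Psi$ maps the strip $|\operatorname{Im}z|<d$ conformally onto $\mathcal E_R$, where $R=e^{\pi H/V}$. It maps $[0,M]$ increasingly onto $[-1,1]$. Differentiation gives $A=V\sqrt{S(L)}/\pi$, so

$$A\log R=\Lambda.\tag{10}$$

**Indistinguishability.** The density $\varphi$ is analytic in the strip, and $(\log\varphi)'$ is bounded on every narrower strip. Fix $1<R_1<R$. The set $\Psi^{-1}(\mathcal E_{R_1})$ has compact closure in the strip. Hence, for all real $y$,

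$$|\varphi(y-\Psi^{-1}(u))|\le C\varphi(y)\quad(u\in\mathcal E_{R_1}),\qquad \nu_0(y)\ge\varphi(y)/C .$$

By (F4) and moment matching, $|\nu_1(y)-\nu_0(y)|=O(R_1^{-k})\varphi(y)$. Thus $\chi^2=O(R_1^{-2k})$, and $k=\lceil(1+\iota)\log n/(2\log R_1)\rceil$ satisfies condition 2. Use (8) and (10), and let $\iota\to0$ and $R_1\to R$. This gives the lower bound.

**Estimator.** The characteristic function of the error is

$$\mathbb Ee^{iu\xi}=\text{const}\cdot\frac{K_1(d\,\vartheta)}{\vartheta},\qquad\vartheta=\sqrt{\tau^2-(\tau'+iu)^2}.$$

Here $|\arg\vartheta|<\pi/4$ and $\vartheta=|u|+O(1)$. In this sector the Bessel function $K_1$ has no zeros, and $K_1(z)\sim\sqrt{\pi/(2z)}\,e^{-z}$. Therefore

$$|\mathbb Ee^{iu\xi}|\ge c(1+|u|)^{-3/2}e^{-d|u|}.$$

Now construct $\Psi$ and $R$ with some $d'>d$ in place of $d$, and take $\omega(z)=e^{-(z-L)^2/M^2}$. By (F3), $|Q|\le CR^k|\omega|$ on the wider strip. Shifting the contour in $\widehat Q(u)=\int Q(a)e^{-iua}\,da$ gives $|\widehat Q(u)|\le CR^ke^{-d'|u|}$. Hence

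$$g(y)=\frac1{2\pi}\int\frac{\widehat Q(u)\,e^{iuy}}{\mathbb Ee^{iu\xi}}\,du$$

is real and bounded by $O(R^k)$. Fourier inversion gives $\mathbb Eg(a+\xi)=Q(a)$.

Take $k=\lfloor(1-\iota)\log n/(2\log R)\rfloor$ and apply (8) and (10). Since $\Lambda$ is continuous in $d$, letting $\iota\to0$ and $d'\to d$ gives the upper bound. ∎

## C Proofs of Theorem 3 and Corollary 1

### C.1 Layering

We use the layering of [1, 2]. Let $x^{(j)}$ be the increase in (1) when the capacity grows from $L_1+\dots+L_{j-1}$ to $L_1+\dots+L_j$. The saving is concave and nondecreasing in the capacity, so $x^{(1)}\ge\dots\ge x^{(N)}\ge0$.

A fleet schedule with $k_t$ generators on at time $t$ gains at most $\sum_jG_{x^{(j)}}(\mathbf 1[k\ge j])$. Conversely, given layer schedules $y^{(j)}$, running the $\sum_jy_t^{(j)}$ largest generators gains at least $\sum_jG_{x^{(j)}}(y^{(j)})$. So the optimal gain is $\sum_j\Phi(x^{(j)})$.

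It follows that upper bounds on regret add over layers. Also, any fleet schedule has at least the regret of its first layer. Our lower bounds use only this regret and the fact that OPT is at most the all-off cost, so they apply to fleets.

### C.2 Upper Bounds

As in (2), the total saving of all layers is $O(\mathrm{OPT})$. Never starting is therefore $O(1)$-competitive, which covers $w\le n$.

For $w>n$, Lemma 2 shows that a $(0,O(r_n))$-accurate estimator for each layer suffices. Each layer's saving $x$ is Lipschitz in at most three variables.

**(a) and (b).** Apply the estimators of B.2 and B.3 in each coordinate, using the polynomials of (F2). The bias is $O(1/k)$. The $L^4$ norm is at most $(C^kk^{k/2})^3$ in (a), and $O(R^{3k})$ in (b). Choose $k=\lfloor\log n/(4\log\log n)\rfloor$ and $k=\lfloor\log n/(8\log R)\rfloor$, respectively. Both norms are then at most $n^{3/8+o(1)}$, as required.

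**(c).** Extend $x$ beyond its box by clipping. Let $K$ be the probability density proportional to $(\sin(u/4)/u)^4$. It has a finite first moment, and its Fourier transform is supported in $[-1,1]$. Put

$$\lambda=\frac{\sqrt{\log n}}{2s},\qquad K_\lambda(u)=\lambda K(\lambda u),\qquad\widetilde K=\sum_{j\ge0}\frac{(-s^2/2)^j}{j!}K_\lambda^{(2j)}.$$

Bernstein's inequality for band-limited functions [12] gives $\|K_\lambda^{(j)}\|_1\le\lambda^j$. Hence $\|\widetilde K\|_1\le n^{1/8}$. Taking Fourier transforms shows that $\widetilde K$ convolved with the error density is $K_\lambda$.

Let $g$ be $x$ convolved with $\widetilde K$ in each coordinate. Its bias is $O(1/\lambda)=O(r_n)$. Its Lipschitz constant is $O(n^{3/8})$, so $\|g-\mathbb Eg\|_4=O(sn^{3/8})=O(r_n\sqrt n)$. These bounds are uniform in $s$. Also $r_n=O(1/\log n)$, so $\gamma\le1/8$ for large $n$.

### C.3 Lower Bounds

**The noise term.** For (a) and (b), use Theorem 4 with the measures of Appendix B.

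For (c), apply Lemma 3 to $-|u|/2$ with $k=\lceil15\log n\rceil$. Transport the measures by $a=L+us\sqrt{\log n}$. Then $\Gamma\sim Bs/(30\sqrt{\log n})$ and $\mathrm{Var}\,f\le s^2\log n$, so conditions 1 and 3 hold. By (9),

$$\chi^2\le4n^2\sum_{j>k}\frac{(4\log n)^j}{j!}\le4n^{2+4e}e^{-k}\le4n^{-2}.$$

Theorem 4 thus applies along every sequence of admissible pairs $(n,s)$ with $n\to\infty$. This gives a bound that is uniform in $s$.

**The window term.** This bound holds even with exact forecasts. Set $p=p_{\max}$ and $h=\eta a$. Present $O(n)$ slots with positive differential costs totaling $\beta/2$, and then $w$ slots with $\delta_t=0$. A fair coin decides the final $O(n)$ slots. They have either positive differential costs totaling $\beta$, or no demand.

Whether the algorithm runs during the first part is independent of the coin. If it does, it gains at most $\beta/2$ or $-\beta/2$, respectively. If it does not, it gains at most 0. Its expected gain is thus at most 0, whereas the optimum's is $\beta/4$. The all-off cost is $O(n+w)$, so $\mathsf{CR}^*-1=\Omega(n/(n+w))$.

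The larger of the two lower bounds is at least half their sum. ∎

### C.4 Proof of Corollary 1

For $w\le n$, both sides are $\Theta(1)$ by C.2 and the window bound. Let $w>n$.

For the lower bound, reveal all $w$ forecasts of a slot when it enters the window. A randomized algorithm can simulate them from their mean, whose error is $N(0,s^2/w)$.

For the upper bound, use the window $\lfloor w/2\rfloor$ and the mean of each slot's first $\lceil w/2\rceil$ forecasts. These have all arrived when the slot enters the shorter window.

For large $n$, Theorem 3(c) applies in both cases. ∎

## D Proof of Theorem 4

In the general model, set $p=p_{\max}$ and $h=\eta L$ throughout. Then $x=\kappa Pf(a)$ as in the scalar model, and the forecasts of $h$ and $p$ carry no information about $a$. We give the algorithm all forecasts at the outset.

**The input.** Let $d_i=\mathbb E_{\mu_i}\delta$. By condition 1, $d_i\to\bar\delta$ and $\Gamma\to0$. Put

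$$m=\lfloor\beta/d_1\rfloor,\qquad u=\frac{m(d_1-d_0)}2=\kappa P\Gamma m,\qquad\ell=\beta-\frac{m(d_0+d_1)}2 .$$

Then $m=\Theta(n)$ and $u\le\ell\le u+\bar\delta=o(n)$.

The input opens with a lead-in of $\lceil\ell/\bar\delta\rceil$ identical slots whose differential costs total $\ell$. Draw $i\in\{0,1\}$ uniformly, and finish with $m$ independent demands from $\mu_i$. Given $i$, every slot has positive mean differential cost, and these means total $\beta+(2i-1)u$.

**The algorithm's gain.** Let $Y$ be the largest deviation of an interval sum $\delta(I)$ from its mean given $i$. By Doob's inequality and condition 3, $\mathbb EY=o(u)$. For large $n$:

- A schedule with at least two starts gains at most $\ell+m\bar\delta-2\beta=-(1-o(1))\beta\le-u$.
- A schedule with one start gains at most $(2i-1)u+Y$.
- A schedule with one start that misses the lead-in gains at most $u-\ell+Y\le Y$.

Let $\mathcal C$ be the event that the generator runs at some time during the lead-in. In every case the gain is at most $(2i-1)u\mathbf 1_{\mathcal C}+Y$.

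The lead-in is deterministic, so $\mathcal C$ depends only on the forecasts and the algorithm's coins. By condition 2,

$$|\Pr(\mathcal C\mid i=1)-\Pr(\mathcal C\mid i=0)|\le\tfrac12\sqrt{(1+\chi^2)^m-1}\to0 .$$

The algorithm's expected gain is therefore at most $o(u)$.

**The ratio.** Running throughout when $i=1$, and staying off when $i=0$, has expected gain $u/2$. The expected regret is thus at least $(1-o(1))u/2$.

By condition 1, the expected all-off cost is $(1+o(1))mPL$, and this bounds $\mathbb E\,\mathrm{OPT}$. Averaging the guarantee of a $c$-competitive algorithm over the input gives

$$c-1\ge(1-o(1))\frac{u}{2mPL}=(1-o(1))\frac{\kappa\Gamma}{2L}.\qquad\blacksquare$$
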